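# Finite Sample Identification of Gaussian Time Series without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many observations of a stationary Gaussian process are needed to find a fixed linear predictor whose prediction error variance is, with probability $1-\delta$, within a factor $1+\epsilon$ of that of the best ARMA model of order $n$. The known answers depend on how fast the process forgets its past. We show that, up to logarithmic factors, $(n^2+n/\delta)/\epsilon$ observations suffice for *every* stationary Gaussian process. No order, stability margin, mixing rate or spectral bound is assumed. This number is also necessary, even when the true system is in the model class. The estimate must be allowed to leave the model class: no method that stays inside it, the prediction error method included, has such a guarantee for any sample size.

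**Keywords:** System identification, finite sample properties, undermodelling, mixing, minimax bounds

## 1 Introduction

Weyer and Campi (1999) bounded the loss in theoretical identification cost that results from fitting a model to a finite record. Their bound diverges when the order of the true system grows or its poles and zeros approach the unit circle. They attributed this to long correlations in the prediction errors. Later bounds are much sharper, but under undermodelling they still require a record that is long compared with a mixing time, which the user does not know.

Our main result (Section 2) shows that, for Gaussian time series, this requirement can be removed by changing the estimator. We give a bound that does not depend on the data generation mechanism at all, and prove that it is optimal up to logarithmic factors.

The usual arguments obtain independence by separating blocks in time. We use instead the exact independence of disjoint frequency bands, which holds for every stationary Gaussian process. The band components are not observed, and leakage between bands can be arbitrarily large. We overcome this with a new bound for the square of Prony's polynomial, which lets us reconstruct the components from a finite record. Models are then fitted across the bands, and notches are placed wherever the fitted model leaves a spectral peak.

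### 1.1 The data generation mechanism

The data $y(1),\dots,y(N)$ come from a real, zero mean, stationary Gaussian process. Thus

$$Ey(t)y(s)=\int z^{t-s}\,d\mu(z)$$

where $\mu$ is a finite measure on the unit circle $\mathbb T$, invariant under conjugation. Nothing else is assumed, and $\mu$ may have atoms or a singular part. There is no exogenous input. We write $z=e^{i\omega}$, and $m$ denotes normalised Lebesgue measure on $\mathbb T$.

### 1.2 Model class

The models of order $n$ are

$$y(t)=\frac{\prod_{i=1}^n(1-c_iq^{-1})}{\prod_{i=1}^n(1-d_iq^{-1})}\,e(t) \tag{1}$$

where $q^{-1}$ is the backward shift and $e$ is Gaussian white noise of any positive variance. The parameter $\theta=(c,d)$ ranges over the set $\Theta_n$ on which both polynomials are real and $|c_i|,|d_i|<1$. Cancellations are allowed and no margin is imposed. A stationary process of the form (1) is called a *system of order $n$*.

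### 1.3 The identification criterion

A *filter* is a function $F$, analytic in the unit disc and continuous on its closure, with real coefficients and $F(0)=1$. It defines the predictor $(1-F(q^{-1}))y(t)$, whose theoretical cost is

$$\bar V(F)=E\big(F(q^{-1})y(t)\big)^2=\int|F|^2d\mu .$$

The filter of (1) is $F_\theta(z)=\prod_i(1-d_iz)/(1-c_iz)$, and the best cost in the class is

$$\bar V_n=\inf_{\theta\in\Theta_n}\bar V(F_\theta).$$

An *estimator* is a possibly randomised map from the data to a filter $\hat F$. We want

$$\bar V(\hat F)\le(1+\epsilon)\bar V_n . \tag{2}$$

Here $\bar V(\hat F)$ is the cost of the estimated filter on an independent realisation. For an ergodic process and a polynomial $\hat F$, it is also the long run mean square error on the continuation of the observed record.

## 2 The main result

**Theorem 2.1** *There is an absolute constant $K_*$ with the following property. Let $n\ge1$, $N\ge2$ and $0<\delta<1$ satisfy*

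$$\epsilon:=K_*\,\frac{(n^2+n/\delta)\log^7N}{N}\le1 .$$

*Then there is an estimator, depending only on $n$, $N$ and $\delta$, such that for every $\mu$ inequality (2) holds with probability at least $1-\delta$. It returns an autoregressive model, that is, a polynomial $\hat F$, of degree less than $2N$.*

**Theorem 2.2** *Let $2\le n\le N/2$ and $0<\delta\le1/10$. If an estimator satisfies (2) with probability at least $1-\delta$ for every system of order $n$, then, for an absolute constant $K$,*

$$\epsilon\ge\frac1K\min\Big\{1,\frac{n^2+n/\delta}{N}\Big\}.$$

**Theorem 2.3** *For all $n\ge1$ and $A\ge1$ there is $\delta_0>0$ such that the following holds for every $N$. For any estimator with values in $\{F_\theta:\theta\in\Theta_n\}$, there is a system of order $n+1$ for which $\bar V(\hat F)>A\bar V_n$ with probability at least $\delta_0$.*

Theorem 2.1 is proved in Section 3, and the other two in Appendix A.

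Theorems 2.1 and 2.2 determine the minimax accuracy up to logarithmic factors. The upper bound covers all Gaussian processes, while the lower bound uses only systems in the model class. In the worst case, therefore, arbitrary undermodelling costs at most a logarithmic factor. The record may be arbitrarily short compared with the correlation time of the process.

This uniformity has two consequences. First, by Theorem 2.3, it cannot be attained by minimising an empirical cost over $\Theta_n$. For that method the dependence on a stability margin is unavoidable. Second, the $\log(1/\delta)$ dependence that Weyer and Campi (1999) summarise as "confidence is cheap" is lost. Without a margin every estimator needs a sample size proportional to $1/\delta$, although the noise is Gaussian. The reason is that a sharp resonance may happen to be almost unexcited throughout the record.

Finite sample bounds for linear models under stability or mixing conditions appear in Campi and Weyer (2002) and Goldenshluger and Zeevi (2001). For correctly specified models, Simchowitz et al (2018) bound the parameter error without mixing when the state is observed. Also for correct models, Ziemann and Tu (2022) and Stamouli et al (2024) obtain fast rates for the theoretical cost after a system dependent burn-in.

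The closest results under undermodelling are those of Ziemann et al (2023, 2024). They remove the mixing time from the leading term, but it remains in the burn-in, and the leading term contains a process dependent variance. For misspecified regression on general Markov chains, Bresler et al (2020) show that the mixing time cannot be removed. Sequential methods (Biau et al (2010), Anava et al (2013)) need no mixing rate, and the latter also uses long autoregressions to compete with ARMA models. Their guarantees concern a changing predictor along the observed path and do not bound $\bar V$ for a fixed model. We know of no earlier bound of the form (2) that is uniform in $\mu$.

## 3 Derivation of the main result

Put $L=\log N$. The letter $K$ denotes absolute constants that may change from line to line. The constants $K_0,\dots,K_5$ are fixed in this order, and $K_*$ is chosen last. Since $\epsilon\le1$, we may assume that $N$ is large, that $nL^2/N$ is small, and that $\delta\ge1/N$.

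An event is *typical* if it fails with probability at most $N^{-10}$. "Typically" means on an intersection of typical events, and fewer than $N^3$ of them are used in all. Wherever the construction is undefined, the estimator returns $\hat F=1$.

Besides Bernstein's inequality, we use two published inequalities.

* (Carbery and Wright (2001), Theorem 8.) If $P$ is a nonzero polynomial of degree at most $k$ in a standard Gaussian vector, then $\Pr\{|P|\le a(E|P|^2)^{1/2}\}\le Kka^{1/k}$ for $a>0$. The complex valued case follows by taking the real or imaginary part.
* (The large sieve, Montgomery and Vaughan (1973).) If the points $\omega_j$ are at least $a$ apart modulo $2\pi$, then $\sum_j|\sum_{t=1}^Tx_te^{i\omega_jt}|^2\le(T+2\pi/a)\sum_t|x_t|^2$.

We begin with a crude filter. Let $x(t)$ be a real or circular complex stationary Gaussian sequence with zero mean and spectral measure $\nu$. With $0\le a,b<k$, define

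$$G_k=\det[x(a+b)],\qquad p_k(\zeta)=\frac{\det[\zeta x(a+b)-x(a+b+1)]}{G_k},\qquad \hat s_k=\Big|\frac{G_{k+1}}{G_k}\Big|^2 .$$

The monic polynomial $p_k$ is Prony's polynomial. With $\Delta_k$ the Vandermonde determinant in $z_1,\dots,z_k$, let

$$Z_k=\frac1{k!}\int|\Delta_k|^4d\nu^k,\qquad s_k=\frac{Z_{k+1}}{Z_k}.$$

By convention $G_0=p_0=Z_0=1$.

**Lemma 3.1** *Let $0\le k\le N/4$, and suppose the support of $\nu$ has more than $k$ points.*

*(a) $s_k\le(k+1)^3\int|p|^4d\nu$ for every monic $p$ of degree $k$.*

*(b) Typically,*

$$N^{-K_0(k+1)}\le\hat s_k/s_k\le N^{K_0(k+1)},\qquad\int|p_k|^4d\nu\le N^{K_0(k+1)}s_k .$$

*If the support has exactly $k$ points, then almost surely $G_0,\dots,G_k\ne0$, $G_{k+1}=0$, and $p_k$ vanishes on the support.*

**Proof:** In $\Delta_{k+1}$, replace the column $(z_l^k)$ by $(p(z_l))$ and expand along it. Minkowski's inequality in $L^4(\nu^{k+1})$ gives (a).

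For (b), write $(x(0),\dots,x(2k))$ as a linear image of a real or complex standard Gaussian vector $g$ of dimension $2k+1$. For a homogeneous polynomial $P(g)=\sum c_\alpha g^\alpha$ of degree $j$, put $\|P\|_*^2=\sum|c_\alpha|^2\alpha!$. Then

$$|P(g)|\le\|P\|_*|g|^j,\qquad E|P(g)|^2\ge\|P\|_*^2 . \tag{3}$$

The first inequality is Cauchy–Schwarz. The second is an equality for complex $g$. For real $g$ it follows by keeping only the terms of degree $j$ in the Hermite expansion.

Let $\mathcal L$ be the linear functional $z^t\mapsto x(t)$. For $\deg u\le1$, Andréief's identity reads

$$\det[\mathcal L(z^{a+b}u)]=\frac1{k!}\mathcal L^{\otimes k}\Big(\Delta_k^2\prod_lu(z_l)\Big).$$

The norm $\|\cdot\|_*$ is a second moment with $g$ taken complex. In that case Wick's formula gives $E|\mathcal L^{\otimes k}S|^2=k!\int|S|^2d\nu^k$ for symmetric $S$. Hence

$$\|G_k\|_*^2=Z_k,\qquad\|G_kp_k(\zeta)\|_*^2=\frac1{k!}\int|\Delta_k|^4\prod_l|\zeta-z_l|^2d\nu^k ,$$

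and likewise $\|G_{k+1}\|_*^2=Z_{k+1}$. Square the second identity, apply Cauchy–Schwarz and integrate over $\zeta$ to obtain

$$\int\|G_kp_k(\zeta)\|_*^4\,d\nu(\zeta)\le(k+1)Z_kZ_{k+1}. \tag{4}$$

Typically $|g|\le N$ and, by (3) and Carbery–Wright, $|G_j|\ge N^{-12j}Z_j^{1/2}$ for $j=k,k+1$. Now (b) follows from (3) and (4). So does the last assertion, since $Z_j>0$ exactly when the support has at least $j$ points. ∎

**Comment on Lemma 3.1.** From $2k+1$ observations, the *squared* polynomial $p_k^2$ has cost at most $N^{K(k+1)}$ times that of the best model of order $k$. This factor is large, but it does not depend on $\nu$.

Apply the lemma to $x(t)=y(t+1)$. If $G_{k+1}=0$ for some $k\le n$, the estimator takes the first such $k$ and returns $z^kp_k(1/z)$, which almost surely has zero cost. From now on we assume that $\mu$ has more than $n$ support points.

Let $Q$ be the real monic polynomial obtained from $p_n^2$ by moving each zero radially to $\mathbb T$ (a zero at the origin goes to $1$). On $\mathbb T$ this at most doubles the modulus of each factor, so typically

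$$\int|Q|^2d\mu\le\bar s:=16^nN^{K_0(n+1)}s_n . \tag{5}$$

Let $\beta$ be the largest integer power of $N^{K_0(n+1)}$ not exceeding $\hat s_n$. At most three values of $\beta$ are compatible with Lemma 3.1(b). We call these nonrandom values *admissible*.

We next fix a nonrandom reference for the analysis. For $\theta\in\Theta_n$ and $p=\prod_i(z-d_i)$ we have $|p|^4\le16^n|F_\theta|^2$ on $\mathbb T$. By Lemma 3.1(a), $\bar V_n\ge N^{-Kn}s_n>0$. Choose $\theta$ with $\bar V(F_\theta)\le(1+1/N)\bar V_n$ and put

$$v=\min\{\bar V(F_\theta),\bar s\}.$$

According to which term is smaller, let $F^*$ be $F_\theta$ or one fixed value of $Q$ satisfying (5). After padding with zeros,

$$|F^*(z)|=\prod_{i=1}^{2n}\frac{|z-d_i|}{|z-c_i|}\ \text{ on }\mathbb T,\qquad\int|F^*|^2d\mu\le v,\qquad N^{-K_1n}\le\frac v\beta\le N^{K_1n} \tag{6}$$

for every admissible $\beta$, where $|d_i|\le1$ and $|c_i|<1$.

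Define

$$\tau=\beta N^{-(K_1+6)n},\qquad r=\lceil K_2nL\rceil,\qquad\alpha=3e^{-r}N^{2n+1}.$$

Take $K_2$ so large that $r\ge2n+2$ and, for admissible $\beta$,

$$\alpha^2\bar s\le N^{-25}\tau. \tag{7}$$

Let $M$ be the largest even integer not exceeding $N/(8erL)$, so that $M$ is of order $N/(nL^2)$. Put $\rho=2\pi/M$ and $z_j=e^{ij\rho}$, with indices $j$ taken modulo $M$. Let $\mathcal T$ be the set of integers in $[N/4+1,3N/4]$, and $T=|\mathcal T|\ge N/3$.

**Lemma 3.2** *There is an even function $\psi(\omega)$ with values in $[0,1]$, vanishing for $\rho\le|\omega|\le\pi$, whose translates $\psi_j=\psi(\cdot-j\rho)$ satisfy $\sum_j\psi_j^2=1$ and have the following property. For every $j$ and $t\in\mathcal T$, the polynomial $Q$ determines a linear combination $P_{j,t}$ of $z,\dots,z^N$ such that*

$$|z^t\psi_j-P_{j,t}|\le\alpha|Q|\quad\text{on }\mathbb T. \tag{8}$$

*Its coefficients are real for $j=0,M/2$.*

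**Proof:** We use a standard cutoff construction (Hörmander (1983), Section 1.3). Let $A=(M/\pi)\sum_{k=1}^{r+1}1/k\le ML$. Let $\varphi$ be the distribution function of a sum of independent variables, uniform on $[-1/(Ak),1/(Ak)]$ for $k=1,\dots,r+1$. The sum is symmetric and supported on $[-\rho/2,\rho/2]$. Moreover $\varphi\in C^r$ and $|\varphi^{(k)}|\le k!A^k$ for $k\le r$. Put

$$\psi(\omega)=\sin\big(\tfrac\pi2\varphi(\rho/2-|\omega|)\big).$$

Then $\psi\in C^r$, and $\varphi(x)+\varphi(-x)=1$ gives $\sum_j\psi_j^2=1$.

Up to order $r$, the Taylor coefficients of $\psi$ at any point are dominated by those of $\exp(\frac\pi2Ax/(1-Ax))$ at $0$. Evaluating this majorant at $x=1/(2A)$ gives $|\psi^{(r)}|\le5\,r!(2A)^r$. The Fourier coefficients therefore satisfy

$$|\hat\psi_j(t)|\le5e^{-r}\Big(\frac N{4|t|}\Big)^r .$$

For $d\ge1$, divide $z^{2n-1+d}$ by $Q$. The coefficients of the quotient are complete symmetric polynomials in the zeros of $Q$, so on $\mathbb T$ the quotient is at most $\binom{d+2n-1}{2n}\le d^{2n}$ in modulus. Multiplying by $z^{N-2n+1}$, we find for $s=N+d$ a real combination $R_s$ of $z,\dots,z^N$ with

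$$|z^s-R_s|\le d^{2n}|Q| .$$

The same argument in $1/z$ applies to $s=1-d$. For $1\le s\le N$ put $R_s=z^s$.

Let $P_{j,t}=\sum_s\hat\psi_j(s-t)R_s$. If $s$ is at distance $d\ge1$ from $[1,N]$, then $|s-t|\ge N/4+d$. The left side of (8) is thus at most

$$10e^{-r}|Q|\sum_{d\ge1}d^{2n}\Big(\frac N{N+4d}\Big)^r\le10e^{-r}N^{2n}|Q|\sum_{d\ge1}\Big(\frac N{N+4d}\Big)^2\le\alpha|Q| .$$

∎

Let $\mathcal I$ be the spectral isometry on $L^2(\mu)$, defined by $z^t\mapsto y(t)$. For a fixed admissible $\beta$, define the *ideal band signals*

$$Y_j(t)=\sqrt M\,\mathcal I(z^t\psi_j)+\sqrt\tau\,e_j(t),\qquad0\le j\le M/2,\quad t\in\mathcal T.$$

The $e_j(t)$ are auxiliary independent standard Gaussian variables, real for $j=0,M/2$ and circular complex otherwise. Put

$$\mu_j=M\psi_j^2\mu+\tau m,\qquad f_j=\mu_j(\mathbb T),\qquad m_j=M\psi_j^2m .$$

Then $Y_j$ is stationary with spectral measure $\mu_j$, and $m_j$ is a probability measure with density at most $M$.

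The signals $Y_0$ and $Y_{M/2}$ are real. For $0<j,k<M/2$ we have $\psi_j(z)\psi_k(\bar z)=0$, so the remaining signals are jointly circular. Since $\psi_j\psi_k=0$ for $|j-k|\ge2$, *those with indices of equal parity are independent*.

For a weight function $\Omega\ge0$, define the Whittle type cost

$$J_j(\Omega)=\int\Omega\,d\mu_j-\int\log\Omega\,dm_j .$$

**Lemma 3.3** *Suppose that a randomised rule computes, from $\beta$ and the ideal band signals, nonnegative trigonometric polynomials $\Omega_j$ of degree less than $N$ with $\Omega_{-j}(z)=\Omega_j(\bar z)$. Suppose that, for each admissible $\beta$,*

$$\frac1M\sum_jJ_j(\Omega_j)\le1+\log v+\epsilon' \tag{9}$$

*with probability at least $1-\delta/4$. Then there is an estimator, returning a polynomial of degree less than $2N$, such that $\bar V(\hat F)\le e^{\epsilon'+4/N}\bar V_n$ with probability at least $1-\delta$.*

**Proof:** Apply the rule, with the observed $\beta$, to the computable signals

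$$\tilde Y_j(t)=\sqrt M\,\mathcal I(P_{j,t})+\sqrt\tau\,e_j(t).$$

Although $P_{j,t}$ depends on the data, $z^t\psi_j-P_{j,t}$ lies in a fixed subspace of $L^2(\mu)$ of dimension at most $N+1$. For an orthonormal basis $(g_l)$ of this subspace, typically $\sum_l|\mathcal I(g_l)|^2\le N^{12}$. By Cauchy–Schwarz, (5), (7) and (8), typically

$$M\,|\mathcal I(z^t\psi_j-P_{j,t})|^2\le N^{-12}\tau\quad\text{for all }j,t.$$

Conditionally on such a path of $y$, the arrays $\tilde Y$ and $Y$ are Gaussian shifts of each other, at total variation distance at most $N^{-5}$. Summing over the admissible values of $\beta$, we see that (5), (7) and (9) hold for the computed weights with probability at least $1-\delta$.

Fix $t_0\in\mathcal T$. For $0\le j\le M/2$ put

$$W_j=(1+1/N)|P_{j,t_0}|^2+(1+N)\alpha^2|Q|^2,\qquad W_{-j}(z)=W_j(\bar z).$$

By (8),

$$\psi_j^2\le W_j\le(1+3/N)\psi_j^2+6N\alpha^2|Q|^2 .$$

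The function $\Omega=\sum_jW_j\Omega_j$ is an even nonnegative trigonometric polynomial of degree less than $2N$. By the Fejér–Riesz theorem, $\Omega=|\hat F|^2\exp\int\log\Omega\,dm$ for a polynomial filter $\hat F$. This is the estimate.

Since $\sup\Omega_j\le2N\int\Omega_jdm$, (5) and (7) give

$$\int\Omega\,d\mu\le\frac{1+3/N}M\sum_j\int\Omega_j\,d\mu_j .$$

By concavity, $\log\Omega\ge\sum_j\psi_j^2\log\Omega_j$. Using $\log x\le x-1$, we obtain

$$\log\bar V(\hat F)=\log\int\Omega\,d\mu-\int\log\Omega\,dm\le\frac3N-1+\frac1M\sum_jJ_j(\Omega_j).$$

The claim follows from (9) and $v\le(1+1/N)\bar V_n$. ∎

It remains to construct the rule. From now on $\beta$ is a fixed admissible value and we work with the ideal signals. Quantities with index $-j$ are defined by reflection.

The rule uses a fallback weight in each band and a net of models. Let $p_{j,k}$ and $\hat s_{j,k}$ be the quantities of Lemma 3.1 for $Y_j$, and put

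$$\Phi_j=\sum_{k=0}^{2n}N^{-(2K_0+2)(k+1)}\frac{|p_{j,k}|^4}{\hat s_{j,k}} .$$

By Lemma 3.1(b), typically

$$\int\Phi_j\,d\mu_j\le\frac1N,\qquad\Phi_j\ge\frac{N^{-K}}{f_j}, \tag{10}$$

where the second bound comes from the term $k=0$.

Following Weyer and Campi (1999), we place a $\rho$-net on the poles and zeros. Let $\mathcal W$ consist of the vectors

$$w_j=u\prod_{i=1}^{2n}\frac{(|z_j-d_i'|-2\rho)_+^2}{(|z_j-c_i'|+2\rho)^2},$$

where $c_i',d_i'$ are points of modulus at most $2$ in the lattice $\rho\mathbb Z^2\subset\mathbb C$, and $u\in e^{\mathbb Z/N}$ satisfies $|\log(u\beta)|\le K_1nL+1$. Then $\log|\mathcal W|\le KnL$.

**Lemma 3.4** *There are a vector $w^*\in\mathcal W$ and a set $\mathcal E$ of at most $Kn$ indices, containing $0$ and $M/2$, both nonrandom and invariant under $j\mapsto-j$, such that typically*

$$\sum_{j\notin\mathcal E}(f_jw_j^*-\log w_j^*)-\sum_{j\in\mathcal E}\int\log\Phi_j\,dm_j\le M(1+\log v)+KnL^2 .$$

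**Proof:** Round the $c_i,d_i$ in (6) to lattice points within distance $\rho$, respecting conjugation, and round $1/v$ down to $u$. This defines $w^*$. On the support of $\psi_j$ we have $|z-z_j|\le\rho$, and hence $w_j^*\le|F^*(z)|^2/v$. Also $w_j^*\le N^{4n}/v$, so $\tau w_j^*\le N^{-2}$. Therefore

$$\sum_jf_jw_j^*\le M+1. \tag{11}$$

Let $\mathcal E$ consist of $0$, $M/2$ and all $j$ with $|z_j-d_i|<6\rho$ for some $i$. Put

$$b_j=\sum_i\frac\rho{|z_j-d_i|+\rho},\qquad\Gamma_j=2\sum_i\log\frac{|z_j-d_i|+\rho}{|z_j-c_i|+3\rho}-\log v .$$

For $|c|\le1$ we have $\int\log|z-c|\,dm=0$ and $\int\log(|z-c|+4\rho)\,dm\le K\rho L$. Comparing sums with integrals gives

$$\sum_jb_j\le KnL,\qquad-\sum_j\Gamma_j\le M\log v+KnL. \tag{12}$$

For $x\ge6\rho$ we have $x-3\rho\ge(x+\rho)e^{-K\rho/(x+\rho)}$. Thus

$$-\log w_j^*\le-\Gamma_j+Kb_j+1/N\qquad(j\notin\mathcal E). \tag{13}$$

For $j\in\mathcal E$, let $p$ be the product of the factors $z-d_i$ with $|z_j-d_i|<6\rho$. Its degree $k$ is at most $7b_j$. The same elementary inequality, together with $7\rho\le1$, gives

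$$|p|^2\le e^{Kb_j-\Gamma_j}|F^*|^2/v\quad\text{on the support of }\psi_j.$$

Since $|p|^2\le4^k$ and $\tau\le e^{-\Gamma_j}$, it follows that $\int|p|^4d\mu_j\le N^{K(1+b_j)}e^{-\Gamma_j}$. By Lemma 3.1, typically $\hat s_{j,k}$ obeys the same bound with a larger $K$.

As $m_j$ has density at most $M$, we have $\int\log|z-\zeta|\,dm_j\ge-KL$ for every $\zeta\in\mathbb C$. Keeping only the $k$th term of $\Phi_j$ gives

$$-\int\log\Phi_j\,dm_j\le-\Gamma_j+KL(1+b_j)\qquad(j\in\mathcal E). \tag{14}$$

Combining (11)–(14) proves the lemma. ∎

Put $h(x)=x-\log x$, with $h(0)=\infty$. Note that $h(x)\ge x/2$, and that a constant weight $w$ has $J_j(w)=\log f_j+h(f_jw)$.

Let $\mathcal J$ be either the even or the odd indices in $\{1,\dots,M/2-1\}$. Split $\mathcal J$ into $\mathcal J_0$ and $\mathcal J_1$ by independent fair coin tosses.

**Lemma 3.5** *Let $1\le\kappa\le N$ and $B=K_3\kappa L$. From the split and the signals $(Y_j)_{j\in\mathcal J_0}$ one can compute weights $\hat w_j\ge0$ such that typically*

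$$\sum_{j\in\mathcal J_1}\min\{h(f_j\hat w_j),\kappa\}\le\sum_{j\in\mathcal J_1}\min\{h(f_jw_j^*),B\}+KBnL .$$

**Proof:** Let $\ell=\min\{h,B\}$ and $x\circ x'=(\sqrt x+\sqrt{x'})^2/4$. There is an absolute constant $a\in(0,1/4]$ such that

$$\min\{h(x\circ x'),B/4\}\le\frac{\ell(x)+\ell(x')}2-\frac aB\big(\ell(x)-\ell(x')\big)^2 . \tag{15}$$

This is clear if $\ell(x)$ or $\ell(x')$ equals $B$. Otherwise $x,x'\le2B$ and $t=|\log(x/x')|\le2B$. Then

$$\frac{h(x)+h(x')}2-h(x\circ x')=\frac{(\sqrt x-\sqrt{x'})^2}4+2\log\cosh\frac t4\ge\frac{(x-x')^2+t^2}{KB},$$

which implies (15).

The variables $X_j=|Y_j(t_0)|^2$, $j\in\mathcal J$, are independent exponentials with means $f_j$. For fixed $w,w'\in\mathcal W$ put $u_j=\ell(X_jw_j)-\ell(X_jw_j')$ and

$$\hat R(w)=\sum_{\mathcal J_0}\ell(X_jw_j),\qquad R(w)=\sum_{\mathcal J_1}E\ell(X_jw_j),$$

$$\hat\sigma(w,w')=\frac1B\sum_{\mathcal J_0}u_j^2,\qquad\sigma(w,w')=\frac1B\sum_{\mathcal J_1}Eu_j^2,\qquad\bar\sigma(w,w')=\frac1{2B}\sum_{\mathcal J}Eu_j^2 .$$

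With respect to the data and the coins together, each of

$$R(w)-R(w')-\hat R(w)+\hat R(w'),\qquad\hat\sigma-\bar\sigma,\qquad\sigma-\bar\sigma$$

is a sum of independent centred terms bounded by $B$, with total variance at most $2B\bar\sigma$. By Bernstein's inequality and a union bound, typically all three are at most $(a/6)\bar\sigma+KBnL$ in modulus, for all pairs $w,w'$.

Let $w^1$ minimise $\hat R$ over $\mathcal W$, let $w^2$ minimise $\hat R(w)-a\hat\sigma(w^1,w)$, and put $\hat w_j=w_j^1\circ w_j^2$. Write $\sigma_{12}=\sigma(w^1,w^2)$, $\sigma_{1*}=\sigma(w^1,w^*)$, and so on. Comparison with $w^*$ gives

$$\tfrac12\big(\hat R(w^1)+\hat R(w^2)\big)-\hat R(w^*)\le\tfrac a2(\hat\sigma_{12}-\hat\sigma_{1*}).$$

Let $\xi$ be a standard exponential variable and $\bar h(\lambda)=E\min\{h(\lambda\xi),B/4\}$. By (15) and the deviation bounds,

$$\begin{aligned}\sum_{\mathcal J_1}\bar h(f_j\hat w_j)&\le\tfrac12\big(R(w^1)+R(w^2)\big)-a\sigma_{12}\\&\le R(w^*)-\tfrac a2(\bar\sigma_{12}+\bar\sigma_{1*})+\tfrac a6(\bar\sigma_{12}+\bar\sigma_{1*}+\bar\sigma_{2*})+KBnL\\&\le R(w^*)+KBnL,\end{aligned}$$

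because $\bar\sigma_{2*}\le2\bar\sigma_{12}+2\bar\sigma_{1*}$.

Now $Eh(\lambda\xi)=h(\lambda)+\gamma$, where $\gamma$ is Euler's constant. Hence $E\ell(\lambda\xi)\le\gamma+\min\{h(\lambda),B\}$, and it suffices to show that

$$\bar h(\lambda)\ge\gamma+\min\{h(\lambda),\kappa\}-1/N .$$

If $h(\lambda)\ge11\kappa$, then $h(\lambda\xi)\ge10\kappa$ for $\xi\in[1,2]$. This event has probability greater than $1/5$, so $\bar h(\lambda)\ge2\kappa$. If $h(\lambda)<11\kappa$, then $h(\lambda\xi)\le22\kappa(1+\xi+|\log\xi|)$. The last factor has exponential tails, so for large $K_3$ truncation at $B/4$ lowers the mean by at most $1/N$. ∎

**Comment on Lemma 3.5.** The two step rule is a variant of the star and midpoint procedures of Audibert (2007) and Mendelson (2019). Capping the loss of the estimate lower than that of its competitors resembles learning with abstention (Bousquet and Zhivotovskiy (2021)).

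Apply Lemma 3.5 four times: for both parities, and with $\mathcal J_0$ and $\mathcal J_1$ in both orders. This gives a weight $\hat w_j$ for every $0<j<M/2$. Write $\lambda_j=f_j\hat w_j$. The lemma controls only a capped cost, and $\lambda_j$ may be huge. Notches will turn the capped cost into an actual cost.

Let $g$ be the $\lceil10L\rceil$-fold convolution of the uniform distribution on $\lfloor T/\lceil10L\rceil\rfloor$ consecutive integers, shifted to be supported in $\mathcal T$. For $0\le l<T$ put $g_l(t)=g(t)e^{-2\pi ilt/T}/(\sqrt T\|g\|_2)$ and

$$\chi_l(z)=\Big|\sum_tg_l(t)z^t\Big|^2,\qquad I_{jl}=\Big|\sum_tg_l(t)Y_j(t)\Big|^2,\qquad S_j=\frac1T\sum_t|Y_j(t)|^2 .$$

By Parseval's identity, $\sum_l\chi_l=1$ and $\int\chi_l\,dm=1/T$. Since $\sqrt T\|g\|_2\ge1$, the usual bound for the Dirichlet kernel gives $\chi_l\le N^{-20}$ at angular distance more than $KL/T$ from $2\pi l/T$.

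The variable $I_{jl}$ is exponential with mean $f_{jl}=\int\chi_l\,d\mu_j$, and each $|Y_j(t)|^2$ is exponential with mean $f_j$. Typically, therefore,

$$N^{-11}\le I_{jl}/f_{jl}\le11L,\qquad N^{-11}\le S_j/f_j\le11L. \tag{16}$$

Set

$$\Lambda=K_4L^2,\qquad\kappa=K_5\Big(L^2+\frac{L^3}{n\delta}\Big).$$

For large $K_*$ we have $\kappa\le N$. Let $U_j$ be empty if $\hat w_jS_j>\Lambda$, and otherwise let $U_j=\{l:\hat w_jI_{jl}\le\Lambda M/T\}$. The final weights are

$$\Omega_j=\Phi_j+\hat w_j\sum_{l\in U_j}\chi_l\quad(0<j<M/2),\qquad\Omega_j=\Phi_j\quad(j=0,M/2).$$

Let $A_j=\hat w_j\sum_{l\in U_j}f_{jl}$, so that $A_j\le\lambda_j$. Call a band $0<j<M/2$ *heavy* if $\lambda_j>\kappa$.

**Lemma 3.6** *Outside an event of probability $\delta/5$, typically the following hold.*

*(a) If $j$ is not heavy, then $J_j(\Omega_j)\le\log f_j+h(\lambda_j)+1/N$.*

*(b) $\sum_{j\ \mathrm{heavy}}(A_j-\kappa/4)\le0$.*

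**Proof:** (a) We may assume $\hat w_j>0$. By (10) and $\lambda_j\le N$, we have $\Phi_j\ge N^{-K}\hat w_j$. Concavity of the logarithm, with the weights $\chi_l$, gives

$$J_j(\Omega_j)\le\lambda_j-\log\hat w_j+\frac1N+\sum_{l\notin U_j}\Big(KL\int\chi_l\,dm_j-\hat w_jf_{jl}\Big).$$

If $\hat w_jS_j>\Lambda$, the sum equals $KL-\lambda_j$, and $\lambda_j>\Lambda/(11L)$ by (16). Otherwise, again by (16), each term is at most $(KL-\Lambda/(11L))M/T$. For large $K_4$ the sum is nonpositive in both cases.

(b) Divide $\mathbb T$ into $T$ equal arcs. Let $\mathcal A_j$ be the union of the $k=\lceil240L\rceil$ arcs of largest $\mu_j$-mass. We claim that typically

$$\mu_j(\mathbb T\setminus\mathcal A_j)\le4S_j . \tag{17}$$

Let $x>0$ be the smallest of these $k$ masses. Scale $\mu_j$ down on each of the $k$ arcs so that its mass becomes $x$. The resulting measure $\nu\le\mu_j$ has total mass $s\ge\max\{kx,\mu_j(\mathbb T\setminus\mathcal A_j)\}$.

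Let $\Sigma$ be $1/T$ times the $T\times T$ covariance matrix associated with $\nu$. Its trace is $s$. Its norm is at most $6x$: split the arcs into three families of nonadjacent arcs, and apply the large sieve at the points where a given polynomial has largest modulus on each arc. Since $\nu\le\mu_j$,

$$Ee^{-S_j/(6x)}\le\det\big(I+\Sigma/(6x)\big)^{-1}\le e^{-s/(12x)} .$$

Hence $\Pr\{S_j\le s/4\}\le e^{-k/24}\le N^{-10}$, which proves (17).

Let $\mathcal N_j$ be the nonrandom set of $l$ for which $\chi_l>N^{-20}$ somewhere on $\mathcal A_j$. It has at most $KL^2$ elements. By (16) and (17),

$$\sum_{l\notin\mathcal N_j}f_{jl}\le4S_j+N^{-19}f_j\le5S_j .$$

The definition of $U_j$ and (16) now give

$$A_j\le5\Lambda+\frac{\Lambda M}T\,\zeta_j,\qquad\zeta_j=\sum_{l\in\mathcal N_j}\min\{f_{jl}/I_{jl},N^{11}\}.$$

As $E\min\{1/\xi,N^{11}\}\le KL$, we have $E\zeta_j\le KL^3$.

Consider one of the four applications of Lemma 3.5. Condition on the split and on the signals in $\mathcal J_0$. This fixes the heavy bands in $\mathcal J_1$ and does not change the law of their signals. By Markov's inequality, with probability at least $1-\delta/20$, the sum of $\zeta_j$ over these bands is at most $KL^3/\delta$ times their number. Since $\Lambda M/T\le K/n$, (b) follows for large $K_5$. ∎

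**Proof of Theorem 2.1:** We work on the events of Lemmas 3.4–3.6 and (10), which hold together with probability at least $1-\delta/4$. Put $J_j'=J_j(\Omega_j)-A_j+\kappa/4$ for heavy bands and their reflections, and $J_j'=J_j(\Omega_j)$ otherwise. By Lemma 3.6(b), $\sum_jJ_j(\Omega_j)\le\sum_jJ_j'$. By (10), for all $j$,

$$J_j'\le\kappa+1-\int\log\Phi_j\,dm_j . \tag{18}$$

For $j\ne0,M/2$ we also have

$$J_j'\le\log f_j+\min\{h(\lambda_j),\kappa\}+1/N . \tag{19}$$

Indeed, for a heavy band (10) gives $J_j'\le\log f_j+\kappa/4+KL\le\log f_j+\kappa/2$, while $h(\lambda_j)\ge\kappa/2$. For any other band, Lemma 3.6(a) gives (19) unless $h(\lambda_j)>\kappa$. In that case $A_j\le\lambda_j<1$, and the computation for heavy bands applies again.

Summing the four instances of Lemma 3.5, reflecting, and using $h\ge0$, we get

$$\sum_{j\notin\mathcal E}\min\{h(\lambda_j),\kappa\}\le\sum_{j\notin\mathcal E}h(f_jw_j^*)+B|\mathcal E|+KBnL .$$

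Use (18) on $\mathcal E$ and (19) elsewhere. Lemma 3.4 then yields

$$\sum_jJ_j(\Omega_j)\le M(1+\log v)+KBnL .$$

This is (9) with

$$\epsilon'=\frac{KBnL}M\le K\,\frac{n^2L^6+nL^7/\delta}N .$$

For large $K_*$ we have $\epsilon'+4/N\le\epsilon/2$, and $e^{\epsilon/2}\le1+\epsilon$. Lemma 3.3 completes the proof. ∎

## 4 Concluding remarks

We have shown that the sample size needed to match the best order $n$ model of a Gaussian time series can be stated before anything is known about the process. Up to logarithmic factors it is $(n^2+n/\delta)/\epsilon$.

Lemmas 3.1–3.3 may be useful elsewhere. They turn one finite record into two families of independent band signals, with no assumption on the spectrum, and so can replace blocking in time. Squared filters are also used, for a different purpose, in the adaptive denoising methods of Juditsky and Nemirovski; see Ostrovskii (2024).

The result has limitations. Unlike the bound of Weyer and Campi (1999), it does not cover exogenous inputs. The proof relies on Gaussianity. The estimator searches a net of $N^{O(n)}$ points, and we have not tried to optimise the constants or the power of $\log N$.

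## A Lower bounds

**Lemma A.1** *Suppose an estimator satisfies $\bar V(\hat F)\le A\bar V_n$ with probability at least $1-\delta$ for every system of order $n_0$. Then it does so whenever $\mu$ is a positive multiple of $m$ plus at most $n_0$ atoms.*

**Proof:** Multiply the covariance at lag $t$ by $\eta^{|t|}$, with $\eta<1$. The resulting spectral density is positive and rational, and is that of a system of order $n_0$. As $\eta\to1$, the law of the data converges in total variation, and $\bar V(F)$ converges for every filter $F$. In particular, the upper limit of $\bar V_n$ is at most its value for $\mu$. The claim follows from Fatou's lemma applied to the failure events. ∎

**Proof of Theorem 2.2:** We bound $\epsilon$ by each of the two terms separately.

*The term $n^2/N$.* Put $b=n/(400N)$ and $\eta=1-b/50$. Consider the spectral densities

$$\phi_0=|1-\eta z|^{2n},\qquad\phi_1=\phi_0+b^{2n}.$$

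Both belong to systems of order $n$. Their optimal costs $v_j=\exp\int\log\phi_j\,dm$ satisfy $v_0=1$ and $v_1\le4^n+1\le e^{2n}$.

The covariance matrix $\Sigma_0$ of the data under $\phi_0$ dominates $HH^T$, where $H$ is the lower triangular Toeplitz matrix of $(1-\eta z)^n$. The entries of $H^{-1}$ are at most $(2N)^{n-1}/(n-1)!$, so $\operatorname{tr}\Sigma_0^{-1}\le(4eN/n)^{2n}$. The Kullback–Leibler divergence of the second data law from the first is thus at most $\frac12b^{2n}\operatorname{tr}\Sigma_0^{-1}<10^{-3}$.

By Pinsker's inequality, some filter $F$ satisfies (2) for both systems. Since $\int\log|F|\,dm\ge0$, Jensen's inequality gives

$$1+\epsilon\ge\int|F|^2\,\frac{\phi_0+\phi_1/v_1}2\,dm\ge\exp\int\log\cosh\Big(\frac12\log\frac{\phi_1}{v_1\phi_0}\Big)dm .$$

The last integrand is nonnegative. For $|\omega|\le b/50$ we have $\phi_1/\phi_0\ge25^{2n}\ge e^{6n}$, so there it is at least $\log\cosh2n\ge n$. Hence $\epsilon\ge nb/(50\pi)$.

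*The term $n/(\delta N)$.* Put

$$k=\lfloor n/2\rfloor,\qquad p=\frac{4\delta}k,\qquad\sigma=\frac1{8N},\qquad a=\sigma\Big(\frac1p-1\Big)\ge\frac k{64N\delta}.$$

For a set $S\subset(0,\pi)$ of at most $k$ frequencies, let $P_S$ be the law of unit white noise plus independent Gaussian sinusoids of variance $a$ at these frequencies. Then

$$\bar V(F)=1+\int|F-1|^2dm+a\sum_{\omega\in S}|F(e^{i\omega})|^2 . \tag{20}$$

Narrow notch filters show that $\bar V_n=1$. By Lemma A.1, $\bar V(\hat F)\le1+\epsilon$ with $P_S$-probability at least $1-\delta$.

Suppose that $\epsilon<\min\{1/200,a/4\}$. Let $S=\{\omega_1,\dots,\omega_k\}\subset[\pi/4,3\pi/4]$ have spacings at least $1/N$. By the large sieve, the $N\times N$ matrix $I-\sigma\sum_j[\cos\omega_j(t-s)]$ is positive semidefinite. The data are the sum of a Gaussian vector with this covariance and $k$ independent sinusoids whose coefficient pairs have law $N(0,(a+\sigma)I_2)$.

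The density of this law is at least $p$ times that of $N(0,\sigma I_2)$. We can therefore construct independent events $E_1,\dots,E_k$, each of probability $p$, such that conditionally on $E_j$ the data have law $P_{S\setminus\{\omega_j\}}$. By (20), the estimator fails under $P_S$ whenever $|\hat F(e^{i\omega_j})|\ge1/2$ for some $j$. Bonferroni's inequality gives

$$\delta\ge p\sum_jP_{S\setminus\{\omega_j\}}\big\{|\hat F(e^{i\omega_j})|\ge\tfrac12\big\}-\frac{(kp)^2}2 . \tag{21}$$

Average (21) over the uniform distribution on all such $k$-tuples. Given the other frequencies, $\omega_j$ is uniform on a set of length at least $\pi/2-2k/N\ge1$, and $P_{S\setminus\{\omega_j\}}$ does not depend on it. Under this law, with probability at least $1-\delta$, we have $\int|\hat F-1|^2dm\le\epsilon$. In that case $|\hat F|<1/2$ only on a set of length at most $8\pi\epsilon$.

Each averaged probability in (21) is therefore at least $(1-\delta)(1-8\pi\epsilon)\ge1/2$. We obtain $\delta\ge2\delta-8\delta^2$, which is false for $\delta\le1/10$. Hence $\epsilon\ge\min\{1/200,\,k/(256N\delta)\}$. ∎

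**Proof of Theorem 2.3:** Let $\nu_1$ be the unit mass at $z=1$, and let $\nu$ be counting measure on the other $n$ roots of $z^{n+1}=1$. For $0<t<1$, consider

$$\mu'=tm+\nu+t\nu_1,\qquad\mu''=tm+\nu+t^{-1}\nu_1 .$$

The polynomials $1+z+\dots+z^n$ and $1-z$ are uniform limits of filters $F_\theta$. They show that $\bar V_n\le2(n+1)^2t$ for $\mu'$ and $\bar V_n\le4(n+1)$ for $\mu''$. A filter whose cost is at most $A\bar V_n$ for both measures thus satisfies

$$\int|F|^2d(\nu+\nu_1)\le6A(n+1)^2t .$$

On the other hand, the denominator of $F_\theta$ is at most $2^n$ in modulus, and its numerator has degree at most $n$ and constant term $1$. The discrete Parseval identity gives

$$\int|F_\theta|^2d(\nu+\nu_1)\ge4^{-n}(n+1).$$

For a small enough $t=t(n,A)$, no $F_\theta$ is therefore within the factor $A$ for both measures.

The two processes differ only in an independent additive random constant, with law $N(0,t)$ or $N(0,1/t)$. Write the total variation distance between these two normal laws as $1-3\delta_0$, where $\delta_0>0$. For every $N$, the two success probabilities of an estimator with values in the model class sum to at most $2-3\delta_0$. They cannot both be at least $1-\delta_0$, and Lemma A.1 with $n_0=n+1$ completes the proof. ∎
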